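\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Polynomial-Cost Long-Run Average Control of a Nondegenerate Reflected Scalar Diffusion under Arbitrary Exogenous Markov Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study concerns long-run average reward maximization for a scalar surplus diffusion whose drift and volatility are controlled and are modulated by an observed regime process. The surplus is reflected in a bounded interval, its volatility is bounded away from zero, and the coefficients are bounded and Lipschitz in the surplus. The regime may be any c\`adl\`ag Markov process that is independent of the driving Brownian motion. We construct an $\varepsilon$-optimal strategy whose actions in any given regime are computed by a randomized procedure in at most $C\varepsilon^{-p}$ operations, where simulating a regime transition and maximizing over actions at a point count as one operation each. The constants $C$ and $p$ depend only on the bounds for the coefficients. They do not depend on the number or dimension of the regimes, on the switching rates, or on the mixing time. The same strategy loses at most $\varepsilon S+C$ over every horizon $S$. The proof combines relative value iteration, centred separately in each regime, with a multilevel Picard method in which different frequency bands are resampled on different Poisson clocks. The result applies to the regulated reinsurance, investment and dividend model of Zeng and Li on its computational interval, when the retention has a positive lower bound.
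\end{abstract}

\section{Introduction}

The long-run average criterion entered the control of regulated insurance firms with \citet{tapiero}. Later work allowed claims and returns to depend on an economic regime; see \citet{sotomayor}. The resulting Hamilton--Jacobi--Bellman (HJB) systems rarely have explicit solutions, and \citet{jin} treated them by the Markov chain approximation method of \citet{kushner}. \citet{zeng} applied this method to a model with reinsurance, investment and dividends above a regulatory threshold. To cope with the size of the state space they added a neural network, following \citet{cheng}. They give no bound on the work needed to reach a prescribed accuracy.

In such a model the surplus is one-dimensional, and it is the regime that makes the state space large. An economy described by $d$ binary indicators has $2^d$ regimes. Its total switching rate typically grows with $d$, and its mixing time can be arbitrarily long. There is a substantial theory of approximation for regime-switching control \citep{pradhan}, of difference schemes for Bellman equations \citep{krylov12}, and of relative value iteration for diffusions \citep{arapostathis,anugu}. It concerns schemes defined on the whole state space, so it does not remove the dependence on the number of regimes.

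Simulation can remove this dependence in other settings. The method of \citet{rust} needs regular transition densities. The sparse sampling of \citet{kearns} and the optimal stopping algorithm of \citet{goldberg} need only a simulator, but their cost bounds are not polynomial in $1/\varepsilon$. Multilevel Picard methods have polynomial cost for semilinear parabolic equations \citep{hjknw,hjk}; see \citet{hn} and the preprint arXiv:2612.44687 for recent work on gradient-dependent nonlinearities. The result closest to ours is that of \citet{beck}, who solve discrete-time discounted Bellman equations on general state spaces at polynomial cost. Their exponent is not bounded as the discount factor tends to one. This is the limit that arises here, since one step of the approximating chain with mesh $h$ contracts only by a factor $1-O(h^2)$. The underlying reason is that retention and risky investment control the volatility, which makes the equation fully nonlinear. Along a regime path it is a stochastic HJB equation of the type introduced by \citet{peng}, whose semilinear case is treated numerically by \citet{molla}.

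This paper proves that, for a nondegenerate scalar surplus on a bounded interval with bounded Lipschitz coefficients, an exogenous regime causes no curse of dimensionality. The actions of an $\varepsilon$-optimal strategy in a given regime can be computed in $C\varepsilon^{-p}$ operations, with the same $C$ and $p$ for all regime processes (Theorem~\ref{main}). We assume no regularity in the regime variable, no bound on the switching rates, and no ergodicity. To our knowledge, no polynomial bound of this kind was known under controlled volatility. We also show that the Markov chain approximation has error $O(h)$ uniformly over regime processes. The exponent $p$ that we obtain is large, and we make no claim about practical speed.

The starting point is a feature of the algorithm of \citet{zeng}: it subtracts a reference value \emph{separately in each regime}. With a common time step, this makes relative value iteration contract at a rate that does not involve the regime process. The classical device of \citet{cordes}, used for HJB equations by \citet{smears}, then gives a fixed point equation whose contraction factor does not depend on $h$. We solve it with the multilevel Picard telescoping sum. One obstacle remains. The equation couples about $\log(1/\varepsilon)$ time scales, and sampling each of them afresh at each of $\log(1/\varepsilon)$ levels has superpolynomial cost. The main new step is to resample each scale on its own Poisson clock and to share the samples throughout the simulation tree. A counting argument shows that only polynomially many distinct samples are then needed.

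Section~2 gives the model and the main theorem. Section~3 bounds the occupation measure of the surplus. Section~4 studies the centred dynamic programming equation, and Section~5 relates it to the diffusion. Section~6 describes the algorithm, whose error and cost are estimated in Section~7. Section~8 contains an example and further remarks.

\section{Formulation}

Let $\cM$ be a Polish space. The regime $\alpha(t)$ is a time-homogeneous Markov process in $\cM$ with c\`adl\`ag paths and transition semigroup $P_t$. Its law depends measurably on the initial regime. A finite chain with an arbitrary generator is one example, and a diffusion in $\R^d$ is another. Let $W$ be a Brownian motion of any finite dimension, independent of $\alpha$, and let $U$ be a compact metric space of actions. After an affine change of variable, the surplus lives in $[0,1]$ and satisfies
\begin{equation}\label{sde}
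\dd X(t)=b(X(t),\alpha(t),u(t))\dd t+\sigma(X(t),\alpha(t),u(t))\dd W(t)+\dd\Lambda^0(t)-\dd\Lambda^1(t),
\end{equation}
with $(X(0),\alpha(0))=(x,i)$. The continuous nondecreasing processes $\Lambda^0$ and $\Lambda^1$ start at zero and reflect $X$ at $0$ and $1$. The reward rate is $f(x,i,u)$. The functions $b,\sigma,f$ are Borel and continuous in $u$, and we put $\kappa=|\sigma|^2/2$.

\begin{assumption}\label{ass}
There are constants $0<\delta\le1\le L$ such that $\delta\le\kappa\le L$, $|b|\le L$ and $|f|\le L$, and such that $\sigma,\kappa,b,f$ are $L$-Lipschitz in $x$ for every $(i,u)$.
\end{assumption}

This assumption is in force throughout. \emph{The letter $C$ and the constants in $O(\cdot)$ depend only on $\delta$ and $L$.}

A strategy is admissible if it is progressively measurable for the completed filtration generated by $\alpha$, $W$ and an independent random variable, called the seed, that is known at time zero. Equation \eqref{sde} then has a unique strong solution. We set
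\[
R_S(x,i,u)=\E\int_0^Sf(X(t),\alpha(t),u(t))\dd t,\qquad
\gamma(x,i,u)=\liminf_{S\to\infty}\frac{R_S(x,i,u)}{S},
\]
where the expectation includes the seed. Let $\bar R_S(x,i)$ and $\bar\gamma(x,i)$ be the suprema over admissible strategies.

We count each of the following as one operation:
\begin{enumerate}
\item An arithmetic operation, a comparison, the evaluation of an elementary function, or the drawing of a uniform random number.
\item A simulator call. Given $(i,t)$, it returns a sample from $P_t(i,\cdot)$ as a Borel function of $(i,t)$ and a uniform random number.
\item A pointwise maximization. Given $(x,i)$ and real numbers $w,p_+,p_-$, it returns the maximum over $u$ of $\kappa w+b^+p_+-b^-p_-+f$ and a Borel choice of maximizer.
\end{enumerate}

For $h=1/n$ with $n\ge2$, divide $[0,1]$ into $n$ cells of length $h$ with midpoints $x_k=(k-\frac12)h$. Let $\iota(t)$ be the index of the cell containing $X(t)$. A Borel table of actions $\hat u(k,i)$, which may depend on the seed, defines the strategy
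\begin{equation}\label{table}
u(t)=\hat u(k(t),\alpha(t)),
\end{equation}
where $k(0)=\iota(0)$ and $k(t)$ is set to $k$ whenever $X$ hits $x_k$. This strategy is constructed by solving \eqref{sde} between successive changes of $k(t)$. These changes do not accumulate, because the coefficients are bounded. The strategy is admissible, we denote it by $\hat u$ again, and $|k(t)-\iota(t)|\le1$.

\begin{theorem}\label{main}
Under Assumption~\ref{ass} there are $C$ and $p$, depending only on $\delta$ and $L$, with the following property. For every $\varepsilon\in(0,1)$ there is a randomized procedure that, on input $i\in\cM$, performs at most $C\varepsilon^{-p}$ operations and returns actions $\hat u(1,i),\dots,\hat u(n,i)$, where $n\le C/\varepsilon$. If its random numbers are drawn once and used as the seed, then for all $(x,i)$ and all $S>0$,
\begin{equation}\label{regret}
R_S(x,i,\hat u)\ge\bar R_S(x,i)-\varepsilon S-C.
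\end{equation}
In particular, $\gamma(x,i,\hat u)\ge\bar\gamma(x,i)-\varepsilon$.

Suppose in addition that $\alpha$ is a finite irreducible chain whose stationary law can be sampled in one operation. Then $\bar\gamma$ is constant and can be estimated with root mean square error $\varepsilon$ in at most $C\varepsilon^{-p}$ operations.
\end{theorem}

The proof is completed in Section~\ref{finish}.

\section{Occupation measure}

We equip $\R^n$ with the inner product $\langle y,z\rangle=h\sum_ky_kz_k$ and its norm $|\cdot|$. Our errors will be small in this norm, so we need to know that no strategy can concentrate the surplus on a few cells. The next lemma is a simple case of the estimates in \citet[Chapter 2]{krylov80}. We prove it directly in order to include the reflection.

\begin{lemma}\label{occ}
Let $e(t)\in[0,\infty)^n$ be a measurable process determined by $\alpha$ and the seed. For every admissible strategy,
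\[
\E\int_0^Se_{\iota(t)}(t)\dd t\le C(1+S)^{1/2}\Big(\E\int_0^S|e(t)|^2\dd t\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
It\^o's formula for $(X-\frac12)^2$ gives $\E[\Lambda^0(S)+\Lambda^1(S)]\le\frac14+3LS$. Let $X'$ be obtained from the same strategy, regime path and seed, with $W$ replaced by an independent copy. Then $\dd\langle X-X'\rangle_t\ge4\delta\,\dd t$. Choose a convex $\psi\in C^2(\R)$ with $\psi(0)=0$, $|\psi'|\le2h$, and $\psi''\ge1$ on $[-h,h]$. It\^o's formula for $\psi(X-X')$ yields
\[
2\delta\int_0^S\Pp(|X(t)-X'(t)|\le h)\dd t\le2h+2h\big(2LS+2\E[\Lambda^0(S)+\Lambda^1(S)]\big)\le Ch(1+S).
\]
Let $p_k(t)$ be the conditional probability of $\iota(t)=k$ given $\alpha$ and the seed. Since $X$ and $X'$ are conditionally independent and identically distributed, $\E\sum_kp_k(t)^2\le\Pp(|X(t)-X'(t)|\le h)$. Now apply the Cauchy--Schwarz inequality to $\E\int_0^S\sum_ke_k(t)p_k(t)\dd t$.
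\end{proof}

\section{Dynamic programming equation}

\subsection{Approximating Markov chain}

For $z\in\R^n$ put $z_0=z_1$, $z_{n+1}=z_n$, and
\[
D^+z_k=\frac{z_{k+1}-z_k}{h},\qquad D^-z_k=\frac{z_k-z_{k-1}}{h},\qquad \Delta z_k=\frac{D^+z_k-D^-z_k}{h}.
\]
Then $\langle\Delta y,z\rangle=-\langle D^+y,D^+z\rangle$ and $|D^-z|=|D^+z|$. With the coefficients evaluated at $(x_k,i,u)$, define
\[
F_k(i,u,z)=\kappa\Delta z_k+b^+D^+z_k-b^-D^-z_k+f,\qquad H_k(i,z)=\max_{u\in U}F_k(i,u,z).
\]
The linear part of $F$ generates the usual upwind chain. It moves from $k$ to $k\pm1$ at rate $\kappa/h^2+b^\pm/h$, and moves out of the grid are suppressed.

Let $\Pi z=z-\langle z,\one\rangle\one$ be the centring projection. Note that $H(i,\Pi z)=H(i,z)$. For bounded Borel functions $\zeta,\psi$ on $\cM$ we write $Q\zeta=\psi$ if $P_t\zeta-\zeta=\int_0^tP_s\psi\,\dd s$ for all $t$. For a finite chain, $Q$ is the generator matrix.

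We shall use variation of constants in the following form. If $\zeta^s=P_s\zeta^0+\int_0^sP_{s-r}\psi^r\dd r$, with functions that are jointly Borel and bounded on bounded time intervals, then for every constant $n\times n$ matrix $A$,
\begin{equation}\label{voc}
\zeta^s=e^{-As}P_s\zeta^0+\int_0^se^{-A(s-r)}P_{s-r}(A\zeta^r+\psi^r)\dd r.
\end{equation}
Indeed, $r\mapsto P_{s-r}\zeta^r(i)$ is absolutely continuous with derivative $P_{s-r}\psi^r(i)$.

\subsection{Centred relative value iteration}

As in coupling arguments for diffusions \citep{eberle}, we use a concave distance. Put
\[
\omega=\frac{L+1}{\delta},\qquad\varphi(r)=1-e^{-\omega r},\qquad c_0=2\omega e^{-\omega},\qquad\Gamma=\frac{6L}{h^2},\qquad
[z]=\max_{k\ne l}\frac{|z_k-z_l|}{\varphi(|x_k-x_l|)}.
\]
On $[0,1]$ we have $r/2\le\varphi(r)\le\min(1,\omega r)$. Hence $|D^\pm z_k|\le\omega[z]$, $|(\Pi z)_k|\le[z]$, and $[H(i,0)]\le2L$.

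\begin{lemma}\label{contr}
The map $\mathcal T_iz=z+H(i,z)/\Gamma$ satisfies $[\mathcal T_iz-\mathcal T_iz']\le(1-c_0/\Gamma)[z-z']$.
\end{lemma}

\begin{proof}
Let $\zeta=z-z'$, fix $k\ne l$, and put $r=|x_k-x_l|\ge h$. Choose $u$ maximizing $F_k(i,\cdot,z)$ and $u'$ maximizing $F_l(i,\cdot,z')$. Form a random pair $(k',l')$ by moving at most one of the two indices. Each move has probability equal to its rate divided by $\Gamma$, where $u$ is used at $k$ and $u'$ at $l$. This is possible because the rates at each index add up to at most $3L/h^2$. By the choice of $u$ and $u'$,
\[
(\mathcal T_iz-\mathcal T_iz')_k-(\mathcal T_iz-\mathcal T_iz')_l\le\E(\zeta_{k'}-\zeta_{l'})\le[\zeta]\,\E\varphi(|x_{k'}-x_{l'}|).
\]
Only a move that increases the distance can be suppressed. Therefore each of the two indices contributes to $\Gamma\{\E\varphi(|x_{k'}-x_{l'}|)-\varphi(r)\}$ at most
\[
\kappa\frac{\varphi(r+h)-2\varphi(r)+\varphi(r-h)}{h^2}+L\frac{\varphi(r+h)-\varphi(r)}{h}\le e^{-\omega r}(-\delta\omega^2+L\omega)\le-\frac{c_0}{2}.
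\]
Thus $\E\varphi(|x_{k'}-x_{l'}|)\le\varphi(r)-c_0/\Gamma\le(1-c_0/\Gamma)\varphi(r)$.
\end{proof}

Since $H$ is uniformly Lipschitz in $z$ for fixed $h$, Picard iteration gives a unique solution $v^s:\cM\to\Pi\R^n$, bounded on bounded time intervals, of
\begin{equation}\label{rvi}
v^s=\int_0^sP_{s-r}\Pi H(\cdot,v^r(\cdot))\dd r.
\end{equation}
This is relative value iteration in continuous time, centred in each regime.

\begin{theorem}\label{dpe}
There is a Borel function $v:\cM\to\Pi\R^n$ with $\sup_i[v(i)]\le2L/c_0$ such that
\begin{equation}\label{centred}
H(i,v(i))+Qv(i)=g(i)\one,\qquad g(i)=\langle H(i,v(i)),\one\rangle.
\end{equation}
Moreover, $\sup_i[v^s(i)-v(i)]\le(2L/c_0)e^{-c_0s}$ for all $s\ge0$.
\end{theorem}

\begin{proof}
Consider bounded Borel maps $z:\cM\to\Pi\R^n$ with the complete norm $\sup_i[z(i)]$, and write $(\mathcal Tz)(i)=\mathcal T_iz(i)$. Neither $\Pi$ nor $P_t$ increases $\sup_i[\,\cdot\,]$. By Lemma~\ref{contr},
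\[
z\longmapsto\int_0^\infty\Gamma e^{-\Gamma t}P_t\Pi\mathcal Tz\,\dd t
\]
is a contraction with factor $1-c_0/\Gamma$. It maps $0$ to a function of norm at most $2L/\Gamma$, so its fixed point $v$ has norm at most $2L/c_0$. The resolvent identity gives $Qv=\Gamma v-\Gamma\Pi\mathcal Tv=-\Pi H(\cdot,v)$, which is \eqref{centred}.

In particular, $v=P_sv+\int_0^sP_{s-r}\Pi H(\cdot,v)\dd r$. Subtract this from \eqref{rvi} and use \eqref{voc} with $A=\Gamma I$ to get
\[
v^s-v=-e^{-\Gamma s}P_sv+\int_0^s\Gamma e^{-\Gamma(s-r)}P_{s-r}\Pi(\mathcal Tv^r-\mathcal Tv)\dd r.
\]
By Lemma~\ref{contr}, the function $q(s)=e^{\Gamma s}\sup_i[v^s(i)-v(i)]$ satisfies $q(s)\le q(0)+(\Gamma-c_0)\int_0^sq(r)\dd r$. Gronwall's inequality completes the proof.
\end{proof}

\begin{remark}\label{gain}
The gain $g$ depends on the regime. For a finite irreducible chain with stationary law $\pi$, one can solve $Q\psi=\pi(g)-g$. Then $v+\psi\one$ solves the usual average reward equation, so $\bar\gamma^h=\pi(g)$ is the optimal value of the approximating chain. The mixing time of the regime enters through $\psi$, which has no effect on the maximizing actions and is never computed.
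\end{remark}

\section{Convergence of numerical approximation}

In this section $w(i)=\Delta v(i)$, and we abbreviate $F_k(u)=F_k(i,u,v(i))$ and $H=H(i,v(i))$.

\subsection{Energy estimates}

We cannot bound $w$ directly from \eqref{centred}, because we have no bound on $Q$. In an energy estimate, however, the term containing $Q$ has a favourable sign.

\begin{lemma}\label{energy}
Let $\chi_k=1+|w_k|+|D^+w_k|+|D^-w_k|$. If $|k-l|\le1$, then
\begin{equation}\label{neigh}
|F_l(u)-F_k(u)|+|H_l-H_k|\le Ch\chi_k\quad\text{for all }u.
\end{equation}
Moreover, $|g|\le C$, and $\E\int_0^S|\chi(\alpha(t))|^2\dd t\le C(1+S)$ for every initial regime.
\end{lemma}

\begin{proof}
By Theorem~\ref{dpe}, $|D^\pm v_k|\le C$. For $k<n$ we have $D^+v_{k+1}-D^+v_k=hw_{k+1}$ and $D^-v_{k+1}-D^-v_k=hw_k$. The Lipschitz bounds therefore give
\begin{equation}\label{diff}
h^{-1}\big(F_{k+1}(u)-F_k(u)\big)=\kappa(x_{k+1},i,u)D^+w_k+O(1+|w_k|+|w_{k+1}|).
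\end{equation}
The number $D^+H_k$ lies between the minimum and the maximum over $u$ of the left side. This proves \eqref{neigh}.

Suppose next that $Q\zeta=\psi$. Then $\zeta(\alpha(t))=Y(t)+\mathsf M(t)$, where $Y(t)=\zeta(i)+\int_0^t\psi(\alpha(s))\dd s$ and $\mathsf M$ is a martingale starting at zero. We have $\E\langle Y(S),\mathsf M(S)\rangle=\E\int_0^S\langle\psi(\alpha(t)),\mathsf M(t)\rangle\dd t$. Expanding $\E|Y(S)+\mathsf M(S)|^2$ and dropping $\E|\mathsf M(S)|^2$ gives
\begin{equation}\label{dissip}
|\zeta(i)|^2+2\E\int_0^S\langle\zeta,Q\zeta\rangle(\alpha(t))\dd t\le\E|\zeta(\alpha(S))|^2.
\end{equation}

First take $\zeta=D^+v$, so that $Q\zeta=-D^+H$ by \eqref{centred}. Since $H_k=\kappa w_k+O(1)$ for some $\kappa\ge\delta$, we get $\langle\zeta,Q\zeta\rangle=\langle w,H\rangle\ge\frac\delta2|w|^2-C$. Hence
\begin{equation}\label{w2}
\E\int_0^S|w(\alpha(t))|^2\dd t\le C(1+S).
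\end{equation}
Then take $\zeta=w$, so that $Q\zeta=-\Delta H$. By \eqref{diff},
\[
\langle w,Qw\rangle=\langle D^+w,D^+H\rangle\ge\tfrac\delta2|D^+w|^2-C(1+|w|^2).
\]
Together with \eqref{dissip} and \eqref{w2}, this yields
\[
|w(i)|^2+\delta\,\E\int_0^S|D^+w(\alpha(t))|^2\dd t\le\E|w(\alpha(S))|^2+C(1+S).
\]
Integrating over $S\in[0,1]$ and using \eqref{w2} shows that $|w(i)|\le C$ for all $i$. Thus $|g|\le|H|\le C$. The right side of the last display is now at most $C(1+S)$, which gives the bound for $\chi$.
\end{proof}

\subsection{Convergence of the optimal value}

\begin{theorem}\label{verify}
Every admissible strategy satisfies
\[
R_S(x,i,u)\le\E\int_0^Sg(\alpha(t))\dd t+C(1+hS).
\]
Let $\hat v(i)\in\R^n$ be a Borel function of $i$ and the seed with $\sup_i\E|\hat v(i)-v(i)|^2\le\eta^2$. If $\hat u(k,i)$ is a Borel maximizer of $F_k(i,\cdot,\hat v(i))$, then
\[
R_S(x,i,\hat u)\ge\E\int_0^Sg(\alpha(t))\dd t-C(1+hS)-Ch^{-2}\eta(1+S).
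\]
In particular, for a finite irreducible regime chain, $\bar\gamma$ is constant and $|\bar\gamma^h-\bar\gamma|\le Ch$.
\end{theorem}

\begin{proof}
For $x=(k-1+\xi)h$ with $\xi\in[0,1]$, define
\[
(\mathcal Iz)(x)=z_k+\tfrac h2\big(\xi^2D^+z_k-(1-\xi)^2D^-z_k\big).
\]
This function is $C^1$ on $[0,1]$, and its derivative vanishes at both ends. On cell $k$ its first derivative is $\xi D^+z_k+(1-\xi)D^-z_k$ and its second derivative is $\Delta z_k$. Put $V(\cdot,i)=\mathcal Iv(i)$. Then $|V|\le C$ and $QV=g-\mathcal IH$. We claim that
\begin{equation}\label{dynkin}
\E V(X(S),\alpha(S))-V(x,i)=\E\int_0^S(\kappa V_{xx}+bV_x+g-\mathcal IH)\dd t.
\end{equation}
Indeed, $V$ is a finite sum of products $\zeta(i)\phi(x)$, where $\phi$ is in the range of $\mathcal I$. It\^o's formula applies to $\phi$, since $\phi'$ is Lipschitz and $X$ spends zero time at the cell edges. It gives $\phi(X(t))=Y(t)+\mathsf N(t)$, where $Y'=\kappa\phi''+b\phi'$ and $\mathsf N$ is a stochastic integral against $W$. By the Markov property and Fubini's theorem,
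\[
\E[\zeta(\alpha(S))Y(S)]=\zeta(i)\phi(x)+\E\int_0^S\big(\zeta(\alpha(t))Y'(t)+Q\zeta(\alpha(t))Y(t)\big)\dd t.
\]
Since $W$ is independent of $\alpha$, we have $\E[\mathsf N(t)\mid\alpha]=0$. So $Y(S)$ and $Y(t)$ can be replaced here by $\phi(X(S))$ and $\phi(X(t))$, and \eqref{dynkin} follows.

On cell $k$ we have $\kappa V_{xx}+bV_x+f=F_k(u)+O(h\chi_k)$. By \eqref{neigh} we also have $\mathcal IH=H_k+O(h\chi_k)$. Lemmas~\ref{occ} and~\ref{energy} bound the integrated error by $Ch(1+S)$. Therefore
\begin{equation}\label{identity}
R_S(x,i,u)=\E\int_0^Sg(\alpha(t))\dd t-\E\int_0^S\big(H_{\iota(t)}-F_{\iota(t)}(u(t))\big)\dd t+O(1+hS).
\end{equation}
The second integrand is nonnegative, which proves the upper bound.

For the strategy \eqref{table}, inequality \eqref{neigh} lets us replace $\iota(t)$ by $k(t)$ in \eqref{identity}, with a further error $O(h(1+S))$. Put $e_k(i)=H_k-F_k(\hat u(k,i))$, $e_0=e_{n+1}=0$, and $\zeta=\hat v(i)-v(i)$. The choice of $\hat u$ gives
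\[
0\le e_k(i)\le2L\big(|\Delta\zeta_k|+|D^+\zeta_k|+|D^-\zeta_k|\big).
\]
The seed is independent of $\alpha$, so $\E|e(\alpha(t))|^2\le Ch^{-4}\eta^2$. Since $e_{k(t)}\le e_{\iota(t)-1}+e_{\iota(t)}+e_{\iota(t)+1}$, Lemma~\ref{occ} gives the lower bound.

For a finite irreducible chain, take $\hat v=v$, divide by $S$, and let $S\to\infty$. This gives $|\bar\gamma(x,i)-\pi(g)|\le Ch$ for every $(x,i)$ and every $h$. The last assertion follows from Remark~\ref{gain}.
\end{proof}

\section{Numerical algorithm}

By Theorems~\ref{dpe} and~\ref{verify}, it remains to compute $v^T(i)$ with error $O(h^3)$, for one given regime $i$ and for $T$ of order $\log(1/h)$. From now on $\alpha(0)=i$.

\subsection{A fixed point equation}

Set
\[
\beta=\frac{4L^3}{\delta^2},\qquad A=\beta I-L\Delta,\qquad\theta=1-\frac{\delta}{2L}.
\]
The matrix $A$ is symmetric and is diagonalized by the discrete cosine basis. Its spectrum lies in $[1,2^J)$, where $J$ is the least integer with $2^J>\beta+4L/h^2$. Define $G(t,\cdot,\cdot)=0$ for $t\ge T$, and for $t<T$ define
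\[
G(t,i',y)=e^{\beta t}\,\Pi\big(H(i',z)-L\Delta z\big),\qquad z=e^{-\beta t}A^{-1}y.
\]
Let $(\cG_t)$ be a filtration for which $\alpha$ is Markov with semigroup $P_t$. For adapted $\R^n$-valued processes $Z$ put
\[
\|Z\|^2=\E\int_0^\infty|Z(t)|^2\dd t,\qquad
\cK Z(t)=\E\Big[\int_0^\infty Ae^{-A\tau}Z(t+\tau)\dd\tau\,\Big|\,\cG_t\Big].
\]

\begin{lemma}\label{fixed}
The function $G$ is $\theta$-Lipschitz in $y$, and $\|G(\cdot,\alpha,0)\|\le Le^{\beta T}$. The process defined by $y(t)=e^{\beta t}Av^{T-t}(\alpha(t))$ for $t<T$ and $y(t)=0$ for $t\ge T$ satisfies
\begin{equation}\label{fp}
y=\cK G(\cdot,\alpha,y).
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=z-z'$. Since $|\kappa-L|\le L-\delta$, the values of $H(i',\cdot)-L\Delta$ at $z$ and $z'$ differ in norm by at most $(L-\delta)|\Delta\zeta|+2L|D^+\zeta|$. Diagonalizing $\Delta$ gives $L|\Delta\zeta|\le|A\zeta|$ and
\[
|D^+\zeta|^2=\langle-\Delta\zeta,\zeta\rangle\le\frac{|A\zeta|^2}{4\beta L}.
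\]
The Lipschitz constant of $G$ is thus at most $1-\delta/L+\sqrt{L/\beta}=\theta$. The bound at $y=0$ follows from $|f|\le L$ and $\beta\ge1$. Finally, apply \eqref{voc} to \eqref{rvi} with the matrix $-L\Delta$ and $s=T-t$. Multiplying by $e^{\beta t}A$ and using the Markov property gives \eqref{fp}.
\end{proof}

For $0\le j<J$, let $\Pi_j$ be the spectral projection of $A$ for the band $[2^j,2^{j+1})$. On this band $\cK$ looks ahead for a time of order $2^{-j}$. We shall sample the lag $\tau$ from the exponential law with rate $2^j$ and use the weight
\[
K_j(\tau)=2^{-j}e^{2^j\tau}Ae^{-A\tau}\Pi_j,
\]
whose operator norm is at most $2$.

\subsection{The simulation tree}

Fix an integer $N\ge1$, and put $\rho=(1+\theta)/2$ and $M=\lceil(42/(1-\theta))^2\rceil$. A \emph{type} is a triple $c=(\ell,\lambda,j)$ of integers with $0\le\lambda<\ell\le N$ and $0\le j<J$. We call $\ell$ its \emph{level}, and set
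\[
m_c=M^{\ell-\lambda},\qquad r_c=2^jm_c.
\]
Type $c$ will estimate band $j$ of the $\lambda$th Picard increment, for use in the $\ell$th iterate. It uses $m_c$ samples, which are renewed at rate $r_c$.

The tree consists of \emph{lines}. Each line is a copy of a time interval and has a \emph{rank}.
\begin{enumerate}
\item The trunk is the line $[0,\infty)$, with rank $N$.
\item On each line, for each type $c$ whose level does not exceed the rank of the line, there is an independent Poisson process of rate $r_c$. Its points are the $c$-\emph{ticks}. In addition, the origin of the trunk is a tick of every type.
\item At a tick of type $c=(\ell,\lambda,j)$ and time $s$, there branch off $m_c$ new lines $(s,\infty)$ of rank $\lambda$. Each has an independent exponential lag $\tau$ of rate $2^j$. Its point at time $s+\tau$ is its \emph{sample point}.
\item Given the tree, the regime runs along the trunk from $i$. On each new line it runs from its value at the branch point, with independent randomness.
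\end{enumerate}
Ranks decrease at every branching, and lines of rank $0$ have no ticks.

The \emph{past} of a point $z$ of the tree is the path from the origin to $z$. If the level of $c$ does not exceed the rank of the line of $z$, let $s_c(z)$ be the last $c$-tick in the past of $z$. This tick may lie on an ancestral line, and this is how samples come to be shared.

Write $G(z,y)$ for $G$ evaluated at the time and regime of $z$. Start with $y_0=0$ and $Z_0(z)=G(z,0)$. For $\ell=1,\dots,N$, for ticks $s$ of type $c=(\ell,\lambda,j)$, and for points $z$ on lines of rank at least $\ell$, define
\begin{equation}\label{scheme}
\begin{aligned}
Y_c(s)&=\frac1{m_c}\sum_{a=1}^{m_c}K_j(\tau^{a})Z_\lambda(z^{a}),\\
y_\ell(z)&=\sum_{c\text{ of level }\ell}Y_c(s_c(z)),\\
Z_\ell(z)&=G(z,y_\ell(z))-G(z,y_{\ell-1}(z)).
\end{aligned}
\end{equation}
Here $\tau^a$ and $z^a$ are the lags and sample points of the lines that branch off at the $c$-tick $s$. The estimate of $y(0)=Av^T(i)$ is $y_N(0)$, the value at the origin. The tree is infinite, but $y_N(0)$ uses only a finite part of it. This part does not depend on the regimes.

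\subsection{Algorithmic procedure}\label{procedure}

Given $h$ and the input regime $i$, proceed as follows.
\begin{enumerate}
\item Put $T=(3/c_0)\log(1/h)$. Let $N$ be the least integer with $\rho^N\le h^4e^{-\beta T}$, and put
\[
\bar\nu=h^{-6}\,2^{J/4}(68M^{3/2})^N.
\]
\item Starting from $y_N(0)$, follow the recursion \eqref{scheme} to list the ticks and sample points that it uses. Expand each of them only once. To find $s_c(z)$, walk backwards along the past of $z$. Use stored information on stretches already inspected for type $c$, and draw an exponential variable on each new stretch. If more than $\bar\nu$ sample points appear, set $\hat v(i)=0$ and go to step 5.
\item Simulate the regime along the edges of the finite tree formed by the listed ticks and sample points, starting from $i$.
\item Evaluate \eqref{scheme} in increasing order of level, and set $\hat v(i)=A^{-1}y_N(0)$.
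\item For each $k$, return a maximizer $\hat u(k,i)$ of $F_k(i,\cdot,\hat v(i))$. Also return $\hat g(i)=\langle H(i,\hat v(i)),\one\rangle$.
\end{enumerate}
Step 2 reveals the clocks with the correct law, because a Poisson process is independent on disjoint stretches and has no memory.

\section{Convergence and cost of the algorithm}

\subsection{Convergence of the iterates}

We view $y_\ell$ and $Z_\ell$ as processes on the trunk. Let $\cG_t$ be generated by the regime and the ticks on the trunk up to time $t$, together with the entire subtrees attached at these ticks. The trunk regime is Markov for this filtration, so \eqref{fp} holds.

On an eigenvector of $A$ with eigenvalue $\mu$, the kernel of $\cK$ is the probability density $\mu e^{-\mu\tau}$, whose square has integral $\mu/2$. The inequalities of Jensen and Cauchy--Schwarz give
\begin{equation}\label{Kbound}
\|\Pi_j\cK Z\|\le\|\Pi_jZ\|,\qquad\E|\Pi_j\cK Z(0)|^2\le2^j\|\Pi_jZ\|^2.
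\end{equation}

The next lemma shows that an outdated estimate is about as accurate as a fresh one, however fast the regime moves. The regime itself may change completely between two ticks, but the conditional expectation being estimated changes little on average.

\begin{lemma}\label{stale}
Let $c=(\ell,\lambda,j)$ and $Z=\Pi_jZ_\lambda$, and suppose that $\|Z\|<\infty$. On the trunk put $\hat Y(t)=Y_c(s_c(t))$ and $Y=\cK Z$. Then
\[
\|\hat Y-Y\|^2\le\frac{24}{m_c}\|Z\|^2,\qquad\E|\hat Y(0)-Y(0)|^2\le\frac{4\cdot2^j}{m_c}\|Z\|^2.
\]
\end{lemma}

\begin{proof}
The \emph{$\lambda$-history} of a point consists of the regime along its past and the ticks of level at most $\lambda$ in its past, with their subtrees. By \eqref{scheme}, $Z_\lambda(z)$ is a fixed measurable function of the $\lambda$-history of $z$. On the trunk, the continuation of the $\lambda$-history after time $t$ depends on $\cG_t$ only through $\alpha(t)$. Hence $Y(t)$ is also a function of the $\lambda$-history at $t$.

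Since $\ell>\lambda$, the times of the $c$-ticks on the trunk are independent of the $\lambda$-history of the whole trunk. Condition on both, and let $s=s_c(t)$. Each of the $m_c$ lines from $s$ continues the $\lambda$-history at $s$ by the same rule as the trunk, and does so independently. Thus $\hat Y(t)$ is an average of $m_c$ conditionally independent vectors with conditional mean $Y(s)$. Given $s$ alone, each of them has second moment at most $4q(s)$, where
\[
q(s)=\int_0^\infty2^je^{-2^j\tau}\E|Z(s+\tau)|^2\dd\tau,\qquad q(0)\le2^j\|Z\|^2,\qquad\int_0^\infty q(s)\dd s\le\|Z\|^2.
\]
Taking $t=s=0$ proves the second assertion.

The time $s_c(t)$ is distributed as $t_a=(t-a)^+$, with $a$ exponential of rate $r_c$. Therefore
\begin{equation}\label{split}
\|\hat Y-Y\|^2\le\int_0^\infty r_ce^{-r_ca}\int_0^\infty\Big(\E|Y(t)-Y(t_a)|^2+\frac4{m_c}q(t_a)\Big)\dd t\,\dd a.
\end{equation}
Fix $a$ and put $\xi=2^ja$. Then
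\[
\int_0^\infty q(t_a)\dd t=aq(0)+\int_0^\infty q(t)\dd t\le(1+\xi)\|Z\|^2.
\]
In the same way, \eqref{Kbound} gives $\int_0^\infty\E|Y(t_a)|^2\dd t\le(1+\xi)\|Z\|^2$.

By the definition of $\cK$, the process $Y(t)-\int_0^tA(Y-Z)\dd s$ is a martingale. Consequently
\[
\E|Y(t)-Y(t_a)|^2=\E|Y(t)|^2-\E|Y(t_a)|^2-2\E\Big\langle Y(t_a),\int_{t_a}^tA(Y-Z)\dd s\Big\rangle.
\]
The first two terms on the right integrate over $t$ to $-a\E|Y(0)|^2\le0$. The process $t\mapsto\int_{t_a}^tA(Y-Z)\dd s$ has norm at most $a\,2^{j+1}\|Y-Z\|\le4\xi\|Z\|$. By Cauchy--Schwarz,
\[
\int_0^\infty\E|Y(t)-Y(t_a)|^2\dd t\le8\xi(1+\xi)^{1/2}\|Z\|^2\le(8\xi+4\xi^2)\|Z\|^2.
\]
In \eqref{split}, $\xi$ has mean $1/m_c$ and second moment $2/m_c^2$. The two terms there contribute at most $16\|Z\|^2/m_c$ and $8\|Z\|^2/m_c$.
\end{proof}

\begin{theorem}\label{error}
With $\bar e=Le^{\beta T}/(1-\theta)$,
\[
\big(\E|y_N(0)-y(0)|^2\big)^{1/2}\le2^{J/2}\,\bar e\,\rho^N.
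\]
\end{theorem}

\begin{proof}
Put $\|Y\|_*=\max\{\|Y\|,\,2^{-J/2}(\E|Y(0)|^2)^{1/2}\}$ and $e_\ell=\|y_\ell-y\|_*$. The bands are orthogonal, so we can sum the squared bounds over $j$. From \eqref{Kbound} we get $\|\cK Z\|_*\le\|Z\|$, and from Lemma~\ref{stale},
\[
\Big\|\sum_jY_{(\ell,\lambda,j)}\big(s_{(\ell,\lambda,j)}(\cdot)\big)-\cK Z_\lambda\Big\|_*\le5M^{-(\ell-\lambda)/2}\|Z_\lambda\|.
\]
Since $\sum_{\lambda<\ell}Z_\lambda=G(\cdot,\alpha,y_{\ell-1})$, Lemma~\ref{fixed} gives
\[
e_\ell\le\theta e_{\ell-1}+5\sum_{\lambda<\ell}M^{-(\ell-\lambda)/2}\|Z_\lambda\|.
\]
We show by induction that $e_\ell\le\bar e\rho^\ell$. By \eqref{fp}, $e_0\le Le^{\beta T}+\theta e_0$, and $e_0$ is finite. So $e_0\le\bar e$. If the claim holds below $\ell$, then $\|Z_\lambda\|\le e_\lambda+e_{\lambda-1}\le2\bar e\rho^{\lambda-1}$ for $1\le\lambda<\ell$. Also $\|Z_0\|\le2\bar e\rho^{-1}$. As $\rho\sqrt M-1\ge20/(1-\theta)$, we obtain
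\[
e_\ell\le\bar e\rho^{\ell-1}\Big(\theta+\frac{10}{\rho\sqrt M-1}\Big)\le\bar e\rho^\ell.\qedhere
\]
\end{proof}

\subsection{The number of samples}

Without sharing, \eqref{scheme} would use at least $J^N$ sample points. The saving comes from the following observation. A sample point for a fast band lies close to the point that requested it. When it needs a slow band in turn, it usually finds the same tick as the requesting point would. So the chains of requests that produce new samples have nearly nondecreasing band indices, and there are few such chains.

\begin{theorem}\label{count}
The expected number of distinct sample points used by $y_N(0)$ is at most $2^{J/4}(68M^{3/2})^N$.
\end{theorem}

\begin{proof}
A \emph{word} is a sequence of letters $(c_1,a_1),\dots,(c_k,a_k)$, where $k\ge1$, $c_q=(\ell_q,\lambda_q,j_q)$, $1\le a_q\le m_{c_q}$, and
\[
N\ge\ell_1>\lambda_1\ge\ell_2>\lambda_2\ge\dots\ge\ell_k>\lambda_k\ge0.
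\]
In particular, $k\le N$ and $\prod_qm_{c_q}\le M^N$. A word determines points of the tree as follows. Let $z_0$ be the origin, let $s_q=s_{c_q}(z_{q-1})$, and let $z_q$ be the sample point on the $a_q$th line from the $c_q$-tick $s_q$. This line has rank $\lambda_q\ge\ell_{q+1}$, so the next step is defined. Every sample point used by $y_N(0)$ is the endpoint $z_k$ of some word.

\emph{Step 1: shortening a word.} The pasts of $z_{q-1}$ and $z_q$ agree up to $s_q$. Let $I_q$ be the union of their parts strictly after $s_q$, and let $|I_q|$ be its total length. For $2\le q\le k$, let $B_q$ be the event that $I_{q-1}$ contains a $c_q$-tick. If $B_q$ fails, then $s_{c_q}(z_{q-1})=s_{c_q}(z_{q-2})$. In that case, deleting letter $q-1$ gives a shorter word with the same endpoint. Hence a shortest word leading to a given point satisfies $B_2,\dots,B_k$. The expected number of endpoints is therefore at most
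\begin{equation}\label{words}
\sum_{\text{words}}\Pp(B_2\cap\dots\cap B_k).
\end{equation}

\emph{Step 2: the probability for a fixed word.} Let $\mathbb T_q$ consist of the trunk and the lines that descend from it through ticks of types $c_1,\dots,c_q$ only. Let $\cH_q$ be generated by the ticks of these types on $\mathbb T_q$ and by the lags of its lines, with $\cH_0$ trivial. Then $z_0,\dots,z_q$ lie in $\mathbb T_q$, and $z_q$, $I_q$ and $B_q$ are determined by $\cH_q$.

The types in the word are distinct, and all lines of $\mathbb T_{q-1}$ have rank at least $\ell_q$. Thus, given $\cH_{q-1}$, the $c_q$-ticks on $\mathbb T_{q-1}$ are the origin and the points of a Poisson process of rate $r_{c_q}$. The lags of their lines are independent of them. It follows that
\[
\Pp(B_q\mid\cH_{q-1})\le r_{c_q}|I_{q-1}|,\qquad
\E\big[|I_q|\,\big|\,\cH_{q-1}\big]\le r_{c_q}^{-1}+2^{-j_q}\le2\cdot2^{-j_q}.
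\]
Combining these bounds,
\[
\Pp(B_q\mid\cH_{q-2})\le\min\{1,\,2m_{c_q}2^{j_q-j_{q-1}}\}\le p_q:=2m_{c_q}2^{-(j_{q-1}-j_q)^+}.
\]
Successive conditioning bounds $\Pp(B_2\cap\dots\cap B_k)$ by the product of the $p_q$ over even $q$, and also by the product over odd $q$. Taking the geometric mean gives
\[
\Pp(B_2\cap\dots\cap B_k)\le(2M)^{N/2}\prod_{q=2}^k2^{-(j_{q-1}-j_q)^+/2}
=(2M)^{N/2}\,2^{(j_k-j_1)/4}\prod_{q=2}^k2^{-|j_q-j_{q-1}|/4}.
\]

\emph{Step 3: summation.} We have $j_k<J$ and $\sum_{r\in\mathbb Z}2^{-|r|/4}<12$. So the sum of the last bound over $j_1,\dots,j_k$ is at most $(2M)^{N/2}2^{J/4}12^N$. For fixed $\ell_q$ and $\lambda_q$, there are at most $M^N$ choices of $a_1,\dots,a_k$. Finally, there are at most $4^N$ choices of the two sets $\{\ell_q\}$ and $\{\lambda_q\}$, and they determine $k$. Since $48\sqrt2<68$, the sum \eqref{words} is at most $2^{J/4}(68M^{3/2})^N$.
\end{proof}

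\subsection{Proof of the main theorem}\label{finish}

\begin{proof}[Proof of Theorem~\ref{main}]
Consider the procedure of Section~\ref{procedure}. We have $2^J\le Ch^{-2}$ and $N\le C\log(1/h)$, so $\bar\nu\le h^{-C}$. Step 2 makes at most $2NJ(\bar\nu+1)$ searches for a tick. Even with plain lists, steps 2--5 use a number of operations bounded by a fixed polynomial in $\bar\nu,N,J$ and $n$. The cost is thus at most $Ch^{-C}$ for every input and every seed. The output is a Borel function of $i$ and of finitely many uniform random numbers, which form the seed.

By Theorem~\ref{count} and Markov's inequality, step 2 is cut off with probability at most $h^6$. On that event the error is $|v(i)|\le C$. Otherwise $\hat v(i)=A^{-1}y_N(0)$. The matrix $A^{-1}$ has norm at most one, so Theorems~\ref{error} and~\ref{dpe} give
\[
\big(\E|\hat v(i)-v(i)|^2\big)^{1/2}\le Ch^3+2^{J/2}\bar e\rho^N+Ce^{-c_0T}\le Ch^3
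\]
for every $i$. Theorem~\ref{verify}, with $\eta=Ch^3$, now yields
\[
R_S(x,i,\hat u)\ge\bar R_S(x,i)-C(1+hS).
\]
Taking $n=\lceil C/\varepsilon\rceil$ with $C$ large enough proves \eqref{regret}. Dividing by $S$ and letting $S\to\infty$ proves the long-run statement.

For the last assertion, note that $\E|\hat g(i)-g(i)|^2\le Ch^{-4}\eta^2\le Ch^2$ and $|g|\le C$. Average $n^2$ independent runs of $\hat g(i)$, with $i$ drawn from $\pi$ each time. The result estimates $\pi(g)=\bar\gamma^h$ with root mean square error at most $Ch$. By Theorem~\ref{verify}, $|\bar\gamma^h-\bar\gamma|\le Ch$. Enlarging $C$ and $p$ completes the proof.
\end{proof}

\section{Example and further remarks}

\subsection{The regulated insurance model}

In the model of \citet{zeng}, the surplus is reflected in $[-B,B]$ and $K$ is the regulatory threshold. An action $u=(a,s,l)$ consists of the retention $a\in[M_a,1]$, the risky share $s\in[0,M_s]$ and the dividend rate $l\in[M_l,1]$, with $s+l\le1$. Write $\rho_0$ and $\beta_0$ for the loadings of the insurer and the reinsurer. The coefficients are
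\begin{align*}
f&=(\rho_0-\beta_0+\beta_0a)\mu_C(i)+[sr_1(i)+(1-s-l)r_2](x-K)^+,\\
b&=f-l(x-K)^+,\qquad\sigma=\big(a\sigma_C(i),\;s\sigma_S(i)(x-K)^+\big).
\end{align*}
Suppose that $M_a>0$, that $\mu_C,\sigma_C,\sigma_S,r_1$ are bounded, and that $\sigma_C$ is bounded away from zero. Then Assumption~\ref{ass} holds after rescaling the interval. The pointwise maximization is that of a quadratic function on each of two polytopes in $\R^3$. Once the regime parameters are known, it takes a bounded number of arithmetic operations.

For instance, let $i\in\{0,1\}^d$ list $d$ independent two-state indicators with arbitrary positive switching rates. Suppose that the four regime parameters can be evaluated in $O(d)$ operations. A regime transition over any time, or a stationary regime, can be sampled in $O(d)$ operations. Theorem~\ref{main} then gives the actions of an $\varepsilon$-optimal strategy in a given regime, and the optimal value with root mean square error $\varepsilon$, in $O(d\,\varepsilon^{-p})$ elementary operations. The bound is the same whether the indicators change daily or once a century. In comparison, the approximating chain has $2^dn$ states.

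\subsection{Further remarks}

The lower bound on the volatility cannot be dropped from Theorem~\ref{main}. Take $\sigma=0$, and let the regime be time itself. Let $b=u\in[-1,1]$ before time $1$ and $b=0$ afterwards. Let $f$ equal $0$ before time $1$, equal $x$ on $[1,1+R)$, and equal $-x$ afterwards. A strategy with $\E X(1)=\xi$ loses $(1-\xi)R$ at horizon $1+R$ and $\xi R$ at horizon $1+3R$. For $\varepsilon<1/6$, no constant $C$ makes \eqref{regret} attainable for all $R$. In the insurance model, the minimum retention $M_a$ excludes this behaviour.

The bound $C\varepsilon^{-p}$ applies to each regime at which the strategy is evaluated. Our exponent grows with $L/\delta$, and hence with the length of the interval before rescaling. We have not determined the best exponent, and we do not treat an unbounded surplus. Theorems~\ref{error} and~\ref{count} use only that $A$ is symmetric with spectrum in $[1,2^J)$ and that $G$ is a contraction with the stated bound at zero. For several surplus lines with a controlled covariance matrix, the proof of Lemma~\ref{fixed} would need a condition of Cordes type. We leave open whether uniform ellipticity alone is enough in that case.

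\end{document}
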